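# KALE Particle Descent Estimates the KL Flow: Consistency, and Sample Complexity Nearly Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study KALE particle descent, which moves particles along the gradient of a critic fitted to the dual form of the Kullback-Leibler (KL) divergence. Glaser, Arbel and Gretton asked when this sample-based algorithm is a consistent estimator of the KL gradient flow. We answer with a finite-sample oracle inequality for the discrete-time algorithm that makes no assumption on its trajectory. It holds for targets on $\mathbb R^d$ that are smooth log-Lipschitz perturbations of a Gaussian, and for critics whose penalty is stable under the Ornstein-Uhlenbeck semigroup. With a fixed Gaussian, Matérn or inverse multiquadric kernel, the algorithm is consistent uniformly in time, from every source of finite KL divergence. Some smooth universal kernels are inconsistent under every tuning. With a two-layer network critic, the algorithm tracks the KL flow and converges to any such target with an unknown low-dimensional structure, using $d^{1+\eta}$ samples and particles for any $\eta>0$. Order $d$ samples are necessary.

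## 1 Introduction

We consider the problem of simulating the Wasserstein gradient flow of $\mathrm{KL}(\cdot\|\mathbb Q)$ when the target $\mathbb Q$ is known only through samples. This flow is the Fokker-Planck equation [2], and simulating it by Langevin dynamics requires the score of $\mathbb Q$. Glaser, Arbel and Gretton [1] replaced the KL by the KALE [3], a regularized form of its Fenchel dual. Their algorithm repeatedly fits a critic that estimates the log-density ratio between particles and data, and moves the particles down its gradient. They observed that the particles follow Langevin dynamics on a Gaussian mixture, and left open when this approximation is consistent.

The convergence of the KALE to the KL as the regularization $\lambda$ vanishes does not settle the question. The particles are driven by a critic fitted to those same particles, so they may accumulate errors that the critic cannot see. This does happen for some universal kernels (Proposition 2). The available particle bound [1, Proposition 4] grows exponentially in $1/\lambda$, and it compares the algorithm only with the KALE flow at the same $\lambda$.

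In this paper, we compare the algorithm directly with the KL flow. The main idea is to follow the *sum* of the KALE and the relative entropy of the joint law of the particles. The KALE controls what the critic sees, and the entropy controls the rest. Section 2 introduces a class of critics containing kernels and two-layer networks, and Section 3 states an oracle inequality for this class. In Section 4, we deduce consistency and global convergence of the original algorithm, a rate whose exponent is independent of $d$, and a sample complexity nearly linear in $d$ for network critics.

**Related work.** Stein et al. [4] extended the KALE to general $f$-divergences and studied the limit $\lambda\to0$ of the functionals. The convergence results for the KALE flow [1], its $\chi^2$ analogue [5] and Sobolev descent [6] assume regularity of the regularized trajectory itself. Chizat et al. [7] prove convergence of Maximum Mean Discrepancy (MMD) flows on the torus, locally when the kernel is smoother than the Coulomb kernel. Flows driven by neural critics appear in [8, 9]. Polynomial particle rates are known for Stein variational gradient descent [10], for its regularized version [11], and for a deterministic diffusion scheme in dimension one [12]. These methods use the target's score. Cole and Lu [13] obtain dimension-free exponents for score-based models, which are trained along a prescribed noising path and so have no feedback between particles and critic. We know of no published end-to-end guarantee for a critic-driven flow with sample complexity nearly linear in $d$.

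Our proof uses several known ideas. Relative entropy of the joint law is used in [14, 10], and is combined with a modulated energy in [15]. Differentiating one functional along the flow of another is the flow interchange technique [16]. Lemma 3 uses offset symmetrization [17], and the network approximation follows [18, 19].

## 2 KALE with a general critic

**Mathematical details and notation.** We write $\mathcal N$ for the standard Gaussian. A smooth function is *regular* if each of its derivatives of order at least one is bounded. For a finite measure $\nu=f\rho$, we set $\mathrm{KL}(\nu\|\rho)=\int(f\log f-f+1)\,d\rho$. The empirical measure of $y=(y^{(1)},\dots,y^{(N)})\in\mathbb R^{Nd}$ is $P_y$. The Gaussian width of a class of functions $\mathcal F$ is
$$\Gamma_y(\mathcal F)=\mathbb E\sup_{q\in\mathcal F}\sum_i\xi_i\,q(y^{(i)}),\qquad \xi_i\ \text{i.i.d. standard normal}.$$
Throughout, $N\ge2$ and $0<\lambda\le1$. Constants $C$ may change from line to line.

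**Assumption 1 (Target).** $\mathbb Q=e^{W}\mathcal N$ with $W$ regular.

We put $b=\nabla W$ and $B=\max(1,\sup|b|)$. After rescaling, the assumption covers the convolution of any compactly supported measure with an isotropic Gaussian, since the derivatives of $W$ are then cumulants of measures on a fixed ball. In particular, it covers the mixture used in [1]. Let
$$L_0=\Delta-x\cdot\nabla,\qquad L=L_0+b\cdot\nabla,\qquad O_th(x)=\mathbb E_{\xi\sim\mathcal N}\,h\big(e^{-t}x+\sqrt{1-e^{-2t}}\,\xi\big).$$
The semigroup $O_t$ has generator $L_0$. The *KL flow* $\mathbb P_t$ is the law at time $t$ of the diffusion with generator $L$ started from $\mathbb P_0$.

### 2.1 The algorithm

A *critic* is a convex set $\mathcal C\ni0$ of $C^2$ functions with a convex penalty $R:\mathcal C\to[0,\infty)$ such that $R(0)=0$. The functions and their first two derivatives are uniformly bounded. Let $\widehat{\mathbb Q}$ be the empirical measure of $X\sim\mathbb Q^{\otimes N}$, and set
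$$F(y)=\max_{h\in\mathcal C}\Big\{1+\int h\,dP_y-\int e^h\,d\widehat{\mathbb Q}-\lambda R(h)\Big\},\tag{1}$$
with maximizer $h^y$. KALE particle descent starts from $Y_0\sim\mathbb P_0^{\otimes N}$, independent of $X$, and iterates
$$Y^{(i)}_{n+1}=Y^{(i)}_n-\gamma\nabla h^{Y_n}(Y^{(i)}_n).\tag{2}$$
The factor $1+\lambda$ of [1] is absorbed in $\gamma$. We write $\widehat{\mathbb P}_n=P_{Y_n}$. The laws of $Y_n$ and of $Y^{(1)}_n$, *conditionally on $X$*, are $f_n$ and $p_n$. Thus $p_n$ is the distribution generated from one data set, and a bound on it in total variation rules out memorization of the data.

### 2.2 Admissible critics

The sampling error of the target enters through
$$\zeta=\sup\Big\{\Big|\int e^h\psi\,d(\widehat{\mathbb Q}-\mathbb Q)\Big|:\ h\in\mathcal C,\ \psi\in\mathcal C\cup\{1,L_0h\}\Big\}.$$

**Definition 1.** A critic is *admissible* with constants $M\ge1$ and $\kappa,\kappa'\ge0$ if $|\nabla h|\le M$ on $\mathcal C$ and the following conditions hold.

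- **(C1) Compatibility.** For $h\in\mathcal C$ and $t\ge0$, we have $e^{-\kappa t}O_th\in\mathcal C$ and $R(e^{-\kappa t}O_th)\le e^{-\kappa t}R(h)+\kappa't$.
- **(C2) Smoothness.** For every $X$, the maximizer $h^y$ is unique and measurable in $y$, and $N\nabla_{y^{(i)}}F=\nabla h^y(y^{(i)})$. The map $N\nabla F$ is $M/\lambda$-Lipschitz, and $\Delta F\le\int\Delta h^y\,dP_y+M/(\lambda N)$ almost everywhere.
- **(C3) Complexity.** For all $y$, both $\Gamma_y(\mathcal C)$ and $\Gamma_y(\{b\cdot\nabla h:h\in\mathcal C\})$ are at most $M(N+|y|^2)^{1/2}$. Moreover, $\mathbb E\zeta\le M\sqrt{d/N}$.

The structural condition is (C1). The other two measure the size of the class.

**Kernel critics.** We use the following kernels.

**Assumption 2 (Kernel).** $k(x,x')=\int\cos(\omega\cdot(x-x'))\,\hat k(\omega)\,d\omega$, where $\hat k$ is a positive nonincreasing function of $|\omega|$ and $\int(1+|\omega|^4)\hat k<\infty$.

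Gaussian kernels, inverse multiquadrics and Matérn kernels of smoothness greater than 2 satisfy it. Let $\mathcal H$ be the RKHS of $k$, and put $K=\int\hat k$ and $K_1=\int|\omega|^2\hat k$. The *original algorithm* of [1] maximizes (1) over all of $\mathcal H$, with $R=\frac12\|\cdot\|_{\mathcal H}^2$.

**Network critics.** Given $\Omega\ge2$, let $\mu_0$ be the uniform law on $\{|\omega|\le\Omega\}\times\mathbb R/2\pi\mathbb Z$. A probability measure $\mu$ on this set defines the infinitely wide network
$$h_\mu(x)=\Omega\int\cos(\omega\cdot x+\beta)\,d\mu(\omega,\beta).$$
We take
$$\mathcal C=\{h_\mu:\mathrm{KL}(\mu\|\mu_0)<\infty,\ \sup|h_\mu|\le\log\Omega\},\qquad R(h)=\min_{h_\mu=h}\mathrm{KL}(\mu\|\mu_0).$$
Entropic penalties of this kind arise when a mean-field network is trained by noisy gradient descent [20].

**Proposition 1.** *Under Assumption 1:*

*(i) If $k$ satisfies Assumption 2, the ball of radius $r\ge1$ in $\mathcal H$ is admissible with $\kappa=d$, $\kappa'=0$ and $M=e^{Cr}$, where $C=C(k,d,B)$.*

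*(ii) If $\Omega\ge B+\sqrt{2\log N}$, the network critic is admissible with $\kappa=0$, $\kappa'=d$ and $M=C\Omega^{10}$, where $C$ is absolute.*

## 3 An oracle inequality for KALE particle descent

We compare the particles with a reference KL flow $\rho_t=e^{u_t}\mathbb Q$, where $\rho_0$ is a probability measure and $u_0$ is regular. By Lemma 1, there is $U\ge B$ such that, for all $t$ and $x$,
$$
\begin{gathered}
|\nabla u_t|,\ \|\nabla^2u_t\|_{\rm op},\ \|\nabla^2W\|_{\rm op}\le U,\qquad |\nabla\partial_tu_t|\le U(1+|x|),\\
|\partial_t^2u_t|\le U(1+|x|^2),\qquad \log\int e^{|x|^2/8}d\rho_t\le Ud .
\end{gathered}\tag{3}
$$
Put $w_t=b\cdot\nabla u_t-2Lu_t-|\nabla u_t|^2$. The approximation error of the critic up to time $T$ is
$$\mathcal A=\sup_{t\le T}\big[A_t(2u_t)+A_t(w_t)\big],\qquad A_t(\psi)=\inf_{\varphi\in\mathcal C}\Big\{\lambda R(\varphi)+2\int\big(\cosh(\psi-\varphi)-1\big)d\rho_t\Big\}.$$
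It depends on the exact KL flow and not on the iterates. With $h=h^y$, we also define
$$S(y)=\int h\,d(P_y-e^h\widehat{\mathbb Q})-\lambda R(h),\qquad H_n=\frac1N\mathrm{KL}(f_n\|\rho_{n\gamma}^{\otimes N}).$$
The quantity $S$ is nonnegative, and $H_n\ge\mathrm{KL}(p_n\|\rho_{n\gamma})$ when the particles are exchangeable.

**Theorem 1 (Oracle inequality).** *Let Assumption 1 hold and let the critic be admissible. There is $C=C(U)$ with the following property. Fix $X$, suppose $C\gamma\le\lambda/M$, and start (2) from any law $f_0$ with $H_0<\infty$. Then, for $n\gamma\le T$,*
$$H_n+\mathbb E_{f_n}S\ \le\ 2e^{2cT}(G_0+\delta),\qquad c=7B^2+\kappa+2,$$
*where $G_0=H_0+\mathbb E_{f_0}[F-\int u_0\,dP_y]$ and*
$$\delta=\mathcal A+\lambda\kappa'+5\zeta+\frac M{\lambda N}+CM^4\sqrt{\frac dN}+\frac{C\gamma dM^3}{\lambda^2}.$$
*If $f_0=\mathbb P_0^{\otimes N}$ and $\mathrm{KL}(\mathbb P_0\|\rho_0)\le1$, then $G_0\le2\,\mathrm{KL}(\mathbb P_0\|\rho_0)+\zeta+CM\sqrt{d/N}$.*

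The growth rate $c$ does not depend on $\lambda$, $M$ or $u_0$. For network critics it depends only on $B$.

The mechanism is easiest to see formally, for the population flow $P_t$ with witness $h$. Put $\nu=e^h\mathbb Q$ and $g=h-u_t$. Then
$$\frac d{dt}\Big[\mathrm{KL}(P_t\|\mathbb Q)+F-2\int u_t\,dP_t\Big]=-\int|\nabla g|^2d(P_t+\nu)+\int(L_0h+w_t+b\cdot\nabla g)\,d(P_t-\nu).$$
Optimality of $h$ and (C1) control the term $L_0h$. The term $w_t$ is a fixed test function. The term $b\cdot\nabla g$ need not be visible to the critic, but it is bounded by the dissipation and the relative entropies. The appendix carries out this argument for particles in discrete time, and contains all other proofs.

## 4 Consistency and global convergence

### 4.1 Kernel critics

Our first application answers the question of [1] for the original algorithm.

**Theorem 2 (Consistency).** *Let Assumptions 1 and 2 hold, and let $\mathrm{KL}(\mathbb P_0\|\mathbb Q)<\infty$. Run the original algorithm with $\lambda\to0$, $\lambda\log N\to\infty$ and $\gamma=O(N^{-\tau})$ for some $\tau>0$. Then, as $N\to\infty$:*

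*(i) $\max_{n\gamma\le T}\mathbb E\,\mathrm{TV}(p_n,\mathbb P_{n\gamma})\to0$ for every $T$;*

*(ii) $\sup_{n\ge0}\mathbb E\,\mathrm{MMD}(\widehat{\mathbb P}_n,\mathbb P_{n\gamma})\to0$.*

No smoothness of the source is required, and the log-density ratios need not belong to $\mathcal H$. Since $\mathbb P_t\to\mathbb Q$, part (ii) gives global convergence. It extends to mutually singular pairs after a single perturbation of the inputs.

**Corollary 1 (Disjoint supports).** *Let $\mathbb P_0$ and $\mathbb Q$ be any compactly supported probability measures. Add independent $\mathcal N(0,\sigma^2I)$ noise once to each of the $2N$ input points, and run the algorithm of Theorem 2. Then*
$$\lim_{t\to\infty}\ \limsup_{N\to\infty}\ \sup_{n\gamma\ge t}\ \mathbb E\,\mathrm{MMD}(\widehat{\mathbb P}_n,\mathbb Q)\le\sigma\sqrt{K_1}.$$

The hypotheses placed on the kernel in [1] are not sufficient for consistency.

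**Proposition 2 (Universality is not enough).** *Let $d=1$, let $\mathbb P_0$ have a density, and let $\varepsilon>0$. There is a smooth kernel satisfying Assumptions 1 and 2 of [1], with RKHS dense in $C_0(\mathbb R)$, such that $\mathrm{TV}(p_n,\mathbb P_0)\le\varepsilon$ for all $X,N,\lambda,\gamma$ and $n$.*

When the exact flow lies in the RKHS, $\lambda$ may decay polynomially and we obtain a rate.

**Theorem 3 (Rate).** *Let Assumptions 1 and 2 hold, and let $\mathbb P_0=e^{u_0}\mathbb Q$ with $u_0$ regular. Suppose that $u_t$ and $w_t$ are bounded in $\mathcal H$ for $t\le T$. This holds for Matérn kernels whenever $u_0\in C_c^\infty$. Run the original algorithm with $\lambda=N^{-1/2}\log N$ and $\gamma=N^{-3/2}$. Then there is $C$ independent of $N$ such that, with probability tending to one over $X$,*
$$\max_{n\gamma\le T}\mathrm{TV}(p_n,\mathbb P_{n\gamma})^2\le\frac{C\log N}{\sqrt N}.$$

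### 4.2 Network critics

The constant in Theorem 3 depends on $d$. A network critic adapts to hidden structure, and the dependence on $d$ becomes explicit.

**Theorem 4 (Nearly linear sample complexity).** *Let $\mathbb Q=e^{\bar W(\Pi x)}\mathcal N$, where $\bar W$ is regular on $\mathbb R^m$ and $\Pi\in\mathbb R^{m\times d}$ has orthonormal rows. Let $\mathbb P_0=\mathcal N$ and $\eta\in(0,\frac12)$. Run (2) with the network critic and*
$$\Omega=N^{\eta/40},\qquad\lambda=(dN)^{-1/2},\qquad\gamma=\lambda^3 .$$
*There are $C,C'$, depending only on $m$, $\eta$ and the bounds on the derivatives of $\bar W$, such that for $N\ge\max(d,C)$ and all $n$,*
$$\mathbb E\,\mathrm{KL}(p_n\|\mathbb P_{n\gamma})\le Ce^{Cn\gamma}N^{\eta}\sqrt{\frac dN}.$$
*If $\varepsilon\le\frac12$, $N^{1-2\eta}\ge d\,\varepsilon^{-C'}$ and $n=\lceil C\log(1/\varepsilon)/\gamma\rceil$, then $\mathbb E\,\mathrm{TV}(p_n,\mathbb Q)\le\varepsilon$.*

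The algorithm is not given $\Pi$, $\bar W$ or $m$. The theorem applies uniformly to all mixtures of $m$ unit Gaussians with means in a fixed ball. Its dependence on $d$ is optimal up to $\eta$. Indeed, the class contains $\mathcal N(\theta,I)$ for $|\theta|\le1$, and the classical lower bound for a Gaussian mean shows that any method needs order $d$ samples to reach a small constant error.

## 5 Discussion and further work

We have shown that KALE particle descent estimates the KL flow from samples when its penalty is compatible with Gaussian smoothing, and that some condition beyond universality is needed.

The results have three limitations. As in [1], the convex problem (1) is solved exactly, so Theorem 4 bounds samples and particles but not running time. The quantitative bounds grow exponentially in $T$, and we do not claim that their exponent in $N$ is optimal. Singular targets are reached only through the perturbation in Corollary 1. Natural next steps are networks of finite width, and polynomial rates for a fixed Gaussian kernel.

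# Appendix

Appendix A lists the standard facts we use. Appendices B to F prove the results in order, and Appendix G contains three auxiliary lemmas.

## A Mathematical Background

**Entropy.** For probability measures, $\mathrm{KL}(f\|\rho)=\sup_\psi\{\int\psi\,df-\log\int e^\psi d\rho\}$, and the supremum may be restricted to $C_c^\infty$. For a finite measure $\nu$ on $\mathbb R^d$ and a law $f$ on $\mathbb R^{Nd}$,
$$\int\psi\,d\nu\le\mathrm{KL}(\nu\|\rho)+\int(e^\psi-1)d\rho,\qquad \mathbb E_f\int\psi\,dP_y\le\frac{\mathrm{KL}(f\|\rho^{\otimes N})}N+\log\int e^\psi d\rho.\tag{4}$$

**Gaussian processes.**

- *Symmetrization* [21]. If $0\in\mathcal F$ and $y\sim\rho^{\otimes N}$, then $\mathbb E\sup_{q\in\mathcal F}|\int q\,d(P_y-\rho)|\le C\,\mathbb E\Gamma_y(\mathcal F)/N$.
- *Comparison* (Sudakov-Fernique [21]). If $q_\theta(y^{(i)})=\Phi_i(z_{i1}(\theta),\dots,z_{iJ}(\theta))$ with each $\Phi_i$ $\ell$-Lipschitz on the range of its arguments, then $\Gamma_y(\{q_\theta\})\le\ell\sum_j\mathbb E\sup_\theta\sum_i\xi_iz_{ij}(\theta)$.
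- *Vitale's inequality* [22]. For bounded $V\subset\mathbb R^N$, $\log\mathbb E\exp\sup_{v\in V}(v\cdot\xi-|v|^2/2)\le\mathbb E\sup_{v\in V}v\cdot\xi$.

**The KL flow.** Let $Z_t^x$ be the diffusion with generator $L$ started at $x$. By variation of constants,
$$\big|Z_t^x-e^{-t}x-\sqrt{1-e^{-2t}}\,\xi\big|\le B\quad\text{for some }\xi\sim\mathcal N.\tag{5}$$
Letting $t\to\infty$ gives a coupling of $\mathbb Q$ and $\mathcal N$ at distance at most $B$. By reversibility, $e^{u_t(x)}=\mathbb E\,e^{u_0(Z_t^x)}$, so that
$$\partial_tu=Lu+|\nabla u|^2.\tag{6}$$
The measure $\mathbb Q$ satisfies a log-Sobolev inequality with a constant depending only on $B$ [23]. Also, $\mathbb P_t$ is the gradient flow of a semiconvex functional, so the energy identity holds [24, Chapter 11]. Hence, if $\mathrm{KL}(\mathbb P_0\|\mathbb Q)<\infty$,
$$
\begin{gathered}
\mathrm{KL}(\mathbb P_T\|\mathbb Q)\le e^{-T/C(B)}\,\mathrm{KL}(\mathbb P_0\|\mathbb Q),\\
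\mathrm{KL}(\mathbb P_0\|\mathbb Q)-\mathrm{KL}(\mathbb P_T\|\mathbb Q)=\sup\sum_j\frac{W_2^2(\mathbb P_{t_j},\mathbb P_{t_{j+1}})}{t_{j+1}-t_j},
\end{gathered}\tag{7}
$$
with the supremum over partitions of $[0,T]$. Finally, for continuous $\varphi$ of at most exponential growth,
$$|D^j_x\,\mathbb E\varphi(Z_1^x)|\le C_j\big(\mathbb E\varphi(Z_1^x)^2\big)^{1/2}.\tag{8}$$
This is the Bismut-Elworthy-Li estimate [25]. Here it follows for every $j$ by applying Girsanov's theorem to $Z^x_s+(1-s)v$ and differentiating the density in $v$ at $0$.

## B Proof of Proposition 1

**(C1) for kernels.** The space $\mathcal H$ consists of the real functions $h=\int e^{i\omega\cdot x}\alpha(\omega)d\omega$ with $\|h\|^2=\int|\alpha|^2/\hat k<\infty$. A change of variables and the monotonicity of $\hat k$ give
$$\|O_th\|^2\le e^{dt}\int\frac{|\alpha(\omega)|^2}{\hat k(e^{-t}\omega)}d\omega\le e^{dt}\|h\|^2.$$
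Therefore $\|e^{-dt}O_th\|^2\le e^{-dt}\|h\|^2$.

**(C1) for networks.** We have $O_th_\mu=h_{\mu'}$, where $\mu'$ is the law of $(e^{-t}\omega,\ \beta+\sqrt{1-e^{-2t}}\,\omega\cdot\xi)$ under $\mu\otimes\mathcal N$. This Markov kernel sends $\mu_0$ to $e^{dt}1_{|\omega|\le e^{-t}\Omega}\,\mu_0$. Data processing gives $\mathrm{KL}(\mu'\|\mu_0)\le\mathrm{KL}(\mu\|\mu_0)+dt$. Moreover, $O_t$ preserves the bound $|h|\le\log\Omega$.

**(C2).** Fix $y$, let $h=h^y$, and put
$$\Theta(y')=F(y')-F(y)-\int h\,d(P_{y'}-P_y)\ \ge0 .$$
We claim that there are $a_j\ge0$, possibly depending on $y$, and a constant $J\ge\sum_{j\le d}a_j$ such that
$$\Theta(y')\le\frac{J|y'-y|^2}{2\lambda N},\qquad \Theta(y+se_{ij})\le\frac{a_js^2}{2\lambda N^2}+o(s^2).\tag{9}$$
Here $e_{ij}$ moves coordinate $j$ of particle $i$. The first bound identifies $\nabla F$. It also bounds the first-order Taylor remainder of $NF$ in absolute value by $\frac12(\sup_{\mathcal C}\|\nabla^2h\|_{\rm op}+J/\lambda)|y'-y|^2$, which gives the Lipschitz property. Summing the second bound over $i,j$ gives $\Delta F\le\int\Delta h\,dP_y+J/(\lambda N)$ wherever $F$ is twice differentiable.

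For kernels, strong concavity gives a unique maximizer, continuous in $y$. The objective at any $\varphi$ in the ball is at most $F(y)-\frac\lambda2\|\varphi-h\|^2$. Hence $\Theta\le\mathrm{MMD}^2(P_{y'},P_y)/(2\lambda)$, which gives (9) with $a_j=\int\omega_j^2\hat k$ and $J=K_1$.

For networks, write the objective as a function $\mathcal J_y(\mu)$. It is strictly concave and upper semicontinuous on a weakly compact convex set, so it has a unique maximizer $\mu$. For a competitor $\mu'$ and $\mu^s=(1-s)\mu+s\mu'$,
$$\mathcal J_y(\mu)\ge\mathcal J_y(\mu^s)\ge(1-s)\mathcal J_y(\mu)+s\mathcal J_y(\mu')+\lambda s\,\mathrm{KL}(\mu'\|\mu^s).$$
Dividing by $s$ and letting $s\to0$ gives $\mathcal J_y(\mu')\le F(y)-\lambda\mathrm{KL}(\mu'\|\mu)$. By Pinsker's inequality, this also shows that $\mu$ is continuous in $y$.

Put $\ell(\omega,\beta)=\Omega\int\cos(\omega\cdot x+\beta)\,d(P_{y'}-P_y)$. Since $\mathcal J_{y'}(\mu')=\mathcal J_y(\mu')+\int\ell\,d\mu'$, we obtain
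$$\Theta\le\lambda\log\int\exp\Big(\frac{\ell-\int\ell\,d\mu}\lambda\Big)d\mu .$$
By Hoeffding's lemma this is at most $\|\ell\|_\infty^2/(2\lambda)$. It also equals $\mathrm{Var}_\mu(\ell)/(2\lambda)+o(\|\ell\|_\infty^2)$. Thus (9) holds with $a_j=\Omega^2\int\omega_j^2d\mu$ and $J=\Omega^4$.

**(C3) for kernels.** Write $\langle y\rangle=(N+|y|^2)^{1/2}$. The linear functionals $h(x)$, $b\cdot\nabla h(x)$, $(1+|x|)h(x)$ and $L_0h(x)$ have norm at most $C(1+|x|)$ on $\mathcal H$. Their widths over the ball are therefore at most $Cr\langle y\rangle$.

The quantities $e^h-1$, $e^h\varphi$ and $e^hL_0h$ are $e^{Cr}$-Lipschitz functions of $((1+|x|)h,\varphi,L_0h)$, uniformly in $x$. Comparison and symmetrization give $\mathbb E\zeta\le e^{Cr}/\sqrt N$.

**(C3) for networks.** Let $\tilde L h_\mu$ be obtained from
$$L_0h_\mu=\Omega\int\big[-|\omega|^2\cos(\omega\cdot x+\beta)+(\omega\cdot x)\sin(\omega\cdot x+\beta)\big]d\mu$$
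by clipping the prefactor $\omega\cdot x$ to $[-\Omega^2,\Omega^2]$. The functions $h_\mu$, $b\cdot\nabla h_\mu$ and $\tilde Lh_\mu$ are linear in $\mu$, so their widths are bounded by those over Dirac masses.

Since $B\le\Omega$, their integrands are $C\Omega^3$-Lipschitz in $(\omega\cdot x,\ \omega\cdot b(x),\ \beta,\ |\omega|^2)$, with $\beta\in[0,2\pi)$. Each of these four coordinates has width at most $C\Omega^2\langle y\rangle$. The three classes thus have width at most $C\Omega^5\langle y\rangle$.

Because $e^h\le\Omega$ and $|\tilde Lh_\mu|\le2\Omega^3$, the classes $e^h-1$, $e^h\varphi$ and $e^{h_\mu}\tilde Lh_\mu$ have width at most $C\Omega^9\langle y\rangle$. We have $\mathbb E\langle X\rangle\le CB\sqrt{Nd}$, so they contribute at most $C\Omega^{10}\sqrt{d/N}$ to $\mathbb E\zeta$. The clipping contributes at most
$$\Omega^3\,\mathbb E\sup_{|v|\le1}\int(|v\cdot x|-\Omega)_+\,d(\widehat{\mathbb Q}+\mathbb Q)\le\Omega^3\Big(\frac2N+CB\sqrt{\frac dN}\Big).$$
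Here we used symmetrization and comparison. We also used $\int(|v\cdot x|-\Omega)_+d\mathbb Q\le e^{-(\Omega-B)^2/2}\le1/N$, which follows from the coupling of $\mathbb Q$ with $\mathcal N$. ∎

## C Proof of Theorem 1

Fix $n$ and $t=n\gamma$. Expectations are over $y\sim f_n$, and constants depend only on $U$. We abbreviate
$$P=P_y,\quad h=h^y,\quad u=u_t,\quad\rho=\rho_t,\quad g=h-u,\quad\hat\nu=e^h\widehat{\mathbb Q},\quad\nu=e^h\mathbb Q=e^g\rho,$$
and define
$$\mathcal E_n=H_n+\mathbb E\big[\mathrm{KL}(\nu\|\rho)+S\big],\qquad G_n=\frac1N\mathrm{KL}(f_n\|\mathbb Q^{\otimes N})+\mathbb E\Big[F-2\int u\,dP\Big].$$
Equivalently, $G_n=H_n+\mathbb E[F-\int u\,dP]$. Step 3 shows by induction that these quantities are finite and that $f_n$ has a density.

**Step 1: optimality of the critic.** Perturbing $h$ towards $\varphi\in\mathcal C$ in (1) and using convexity of $R$ gives
$$\int(\varphi-h)\,d(P-\hat\nu)\le\lambda\big(R(\varphi)-R(h)\big).\tag{10}$$
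That is, $\int\varphi\,d(P-\hat\nu)\le S+\lambda R(\varphi)$. The choice $\varphi=0$ shows that $S\ge0$.

For $\psi$ of linear growth, write $\psi=\varphi+(\psi-\varphi)$. Apply (4) to $\psi-\varphi$ under $P$, and to $\varphi-\psi$ under $\nu$. Using $\log s\le s-1$ and optimizing over $\varphi$, we get
$$\mathbb E\int\psi\,d(P-\nu)\le\mathcal E_n+A_t(\psi)+\zeta.\tag{11}$$
Next take $\varphi=e^{-\kappa s}O_sh$ in (10), apply (C1), divide by $s$ and let $s\to0$. The measure $P-\hat\nu$ has finite support, so the limit is
$$\int(L_0h-\kappa h)\,d(P-\hat\nu)\le-\lambda\kappa R(h)+\lambda\kappa'.$$
Therefore
$$\int L_0h\,d(P-\nu)\le\kappa S+\lambda\kappa'+\zeta.\tag{12}$$

**Step 2: $G_n$ controls $\mathcal E_n$.** We have
$$F=S+1+\int(h-1)d\hat\nu,\qquad 1+\int(h-1)d\nu=\mathrm{KL}(\nu\|\rho)+\int u\,d\nu .$$
Hence $\mathcal E_n\le G_n+\mathbb E\int u\,d(P-\nu)+2\zeta$. Applying (11) with $\psi=2u$ and rearranging gives
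$$\mathcal E_n\le2G_n+A_t(2u)+5\zeta\le2G_n+\delta.\tag{13}$$

**Step 3: one iteration.** The update is $y\mapsto y-\gamma N\nabla F(y)$. It is a bi-Lipschitz bijection of $\mathbb R^{Nd}$, because $\gamma M/\lambda\le\frac12$. By the change of variables formula, (C2), and $-\log(1-s)\le s+s^2$ for $|s|\le\frac12$, the increment of $\frac1N\int f_n\log f_n$ is
$$-\frac1N\mathbb E\log\det(I-\gamma N\nabla^2F)\le\gamma\,\mathbb E\int\Delta h\,dP+\frac{\gamma M}{\lambda N}+\frac{\gamma^2dM^2}{\lambda^2}.$$
The potential $|x|^2/2-W$ of $\mathbb Q$ has Hessian bounded by $1+U$. Its integral against $P$ thus increases by at most $\gamma\int(b-x)\cdot\nabla h\,dP+C\gamma^2M^2$. By (C2),
$$F(Y_{n+1})\le F(Y_n)-\gamma\Big(1-\frac{\gamma M}{2\lambda}\Big)\int|\nabla h|^2dP.\tag{14}$$
By (3), for $|v|\le M$,
$$\big|u_{t+\gamma}(x-\gamma v)-u_t(x)-\gamma(\partial_tu_t-\nabla u_t\cdot v)(x)\big|\le C\gamma^2(M^2+|x|^2).$$
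Finally, (3) and (4) give $\mathbb E\int|x|^2dP\le8(H_n+Ud)$. Adding these estimates and using $C\gamma\le1$,
$$\frac{G_{n+1}-G_n}\gamma\le\mathbb E\mathcal R+\mathcal E_n+\frac M{\lambda N}+\frac{C\gamma dM^3}{\lambda^2},\tag{15}$$
where, by (6),
$$
\begin{aligned}
\mathcal R&=\int\big(Lh-|\nabla h|^2-2\partial_tu+2\nabla u\cdot\nabla h\big)dP\\
&=\int\big(Lh-2Lu-|\nabla u|^2\big)dP-\int|\nabla g|^2dP .
\end{aligned}
$$
Integration by parts gives $\int L\varphi\,d\nu=-\int\nabla\varphi\cdot\nabla h\,d\nu$ for $\varphi\in\{h,u\}$. So
$$\int(Lh-2Lu-|\nabla u|^2)\,d\nu=-\int|\nabla g|^2d\nu .$$
Setting $D=\int|\nabla g|^2d(P+\nu)$, we arrive at
$$\mathcal R=-D+\int(L_0h+w_t+b\cdot\nabla g)\,d(P-\nu).\tag{16}$$

**Step 4: the drift term.** Put $\psi=b\cdot\nabla g$, $\chi=\min(1,e^g)$, $q_1=\psi\chi/B^2$ and $q_2=(1-\chi)^2$. Then
$$\int\psi\,d(P-\nu)=B^2\int q_1\,d(P-\rho)+\int\psi(1-\chi)\,dP-\int\psi\,(e^g-1)_+\,d\rho.\tag{17}$$
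Let $\mathcal F_j$ be the class of functions $q_j$ obtained as $h$ ranges over all of $\mathcal C$, and let
$$\Xi_j=\sup_{q\in\mathcal F_j}\Big\{\int q\,d(P-\rho)-\frac12\int q^2\,d(P+\rho)\Big\}.$$
Since $B^2q_1^2\le|\nabla g|^2\min(1,e^g)$, the first term of (17) is at most $B^2\Xi_1+D/2$. By Young's inequality, the other two are together at most
$$\frac D2+\frac{B^2}2\int q_2\,dP+\frac{B^2}2\int(e^g-1)_+^2e^{-g}\,d\rho .$$
Comparing derivatives in $g$ shows that $q_2$ and $(e^g-1)_+^2e^{-g}$ are both at most $2(ge^g-e^g+1)$. Also $q_2^2\le q_2$, so $\int q_2\,dP\le2\Xi_2+3\int q_2\,d\rho$. Hence
$$\int b\cdot\nabla g\,d(P-\nu)\le D+B^2\big(\Xi_1+\Xi_2+4\,\mathrm{KL}(\nu\|\rho)\big).\tag{18}$$

At each point $x$, $q_j(x)$ is a $CM$-Lipschitz function of $(h(x),b\cdot\nabla h(x))$. By comparison and (C3), with $s=(Nd)^{-1/2}\le1$,
$$\Gamma_y(\mathcal F_j)\le CM^2(N+|y|^2)^{1/2}\le CM^2\sqrt N+\frac{s|y|^2}8+\frac{CM^4}s .$$
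Jensen's inequality and (3) give $\log\int e^{s|x|^2/8}d\rho\le sUd$. Lemma 3 then yields $\mathbb E\Xi_j\le\pi H_n+CM^4\sqrt{d/N}$. As $2\pi<7$, (18) implies
$$\mathbb E\Big[\int b\cdot\nabla g\,d(P-\nu)-D\Big]\le7B^2\mathcal E_n+CM^4\sqrt{d/N}.\tag{19}$$

**Step 5: conclusion.** Insert (12), (19), and (11) with $\psi=w_t$, into (16). With (15) and (13), this gives
$$G_{n+1}-G_n\le\gamma(c\,\mathcal E_n+\delta)\le2c\gamma(G_n+\delta).$$
By (13), $G_n+\delta\ge0$. Hence $G_n+\delta\le e^{2cT}(G_0+\delta)$, and (13) gives the claimed bound.

For the initial term, (4) applied to $\mathbb P_0$ and $\mathbb Q$ gives
$$F(y)\le\mathrm{KL}(\mathbb P_0\|\mathbb Q)+\zeta+\sup_{\varphi\in\mathcal C}\int\varphi\,d(P_y-\mathbb P_0).\tag{20}$$
If $\mathrm{KL}(\mathbb P_0\|\rho_0)\le1$, then $\int|x|^2d\mathbb P_0\le8(1+Ud)$. By symmetrization and (C3), the supremum has mean at most $CM\sqrt{d/N}$ under $\mathbb P_0^{\otimes N}$. The bound on $G_0$ follows because
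$$H_0=\mathrm{KL}(\mathbb P_0\|\rho_0)=\mathrm{KL}(\mathbb P_0\|\mathbb Q)-\int u_0\,d\mathbb P_0 .\qquad ∎$$

## D Proofs of Theorem 2, Corollary 1 and Proposition 2

**Proof of Theorem 2 (i).** The unconstrained maximizer satisfies $0\le F\le2\sqrt K\|h\|-\frac\lambda2\|h\|^2$. The original algorithm therefore coincides with (2) on the ball of radius $r=4\sqrt K/\lambda$. By Proposition 1, $M=e^{C/\lambda}=N^{o(1)}$.

Fix $\varepsilon\in(0,1)$. By the variational formula, there is $u_0$, the sum of a constant and a $C_c^\infty$ function, such that $\rho_0=e^{u_0}\mathbb Q$ is a probability measure and $\mathrm{KL}(\mathbb P_0\|\rho_0)\le\varepsilon$.

We check that $\mathcal A\to0$. Apply Lemma 2 to $\psi\in\{2u_t,w_t\}$. For fixed $a$ and $\varrho$, the function $\tilde\psi$ is bounded in $\mathcal H$ uniformly in $t$, because $\hat k$ is bounded below on balls. So it lies in $\mathcal C$ for large $N$, and $\lambda R(\tilde\psi)\to0$. Moreover,
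$$|\psi-\tilde\psi|\le C(1+|x|)1_{|x|>a}+Ca^{d+1}/\varrho .$$
Since $\rho_t\le e^{C(1+|x|)}\mathcal N$, letting $N$, then $\varrho$, then $a$ tend to infinity gives $\mathcal A\to0$.

All other terms of $\mathbb E\delta$ tend to zero, so Theorem 1 gives
$$\limsup_N\max_{n\gamma\le T}\mathbb EH_n\le4e^{2cT}\varepsilon,\qquad c=7B^2+d+2 .\tag{21}$$
By data processing, $\mathrm{KL}(\mathbb P_t\|\rho_t)\le\varepsilon$. Pinsker's inequality gives $\mathrm{TV}(p_n,\mathbb P_{n\gamma})\le\sqrt{H_n/2}+\sqrt{\varepsilon/2}$. As $c$ does not depend on $\varepsilon$, this proves (i).

**Proof of Theorem 2 (ii).** Under $\rho^{\otimes N}$, the variable $\mathrm{MMD}(P_y,\rho)$ has mean at most $\sqrt{K/N}$. By bounded differences, it is sub-Gaussian with variance proxy $K/N$. The variational formula gives
$$\mathbb E_{f_n}\mathrm{MMD}(P_y,\rho_{n\gamma})\le\sqrt{K/N}+\sqrt{2KH_n}.$$
With (21) and $\mathrm{MMD}\le2\sqrt K\,\mathrm{TV}$, this proves (ii) for $n\gamma\le T$.

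To treat later times, let $n(t)=\lfloor t/\gamma\rfloor$. The MMD metrizes weak convergence for these kernels [26], so $\widehat{\mathbb P}_{n(t)}\to\mathbb P_t$ weakly in probability for each $t$. For a partition of $[0,T]$, (14) and the Cauchy-Schwarz inequality give
$$F(Y_{n(T)})\le F(Y_0)-\Big(1-\frac{\gamma M}{2\lambda}\Big)\sum_j\frac{W_2^2(\widehat{\mathbb P}_{n(t_j)},\widehat{\mathbb P}_{n(t_{j+1})})}{t_{j+1}-t_j+\gamma}.$$
Take expectations, and use (20), the weak lower semicontinuity of $W_2$, and (7). We obtain
$$\limsup_N\mathbb EF(Y_{n(T)})\le\mathrm{KL}(\mathbb P_T\|\mathbb Q).$$
Next, test (1) with $h=(2K+1)^{-1}\int k(x,\cdot)\,d(P_y-\widehat{\mathbb Q})$. Then $|h|\le1$, so $e^h\le1+h+h^2$, and it follows that $\mathrm{MMD}^2(P_y,\widehat{\mathbb Q})\le(4K+2)F(y)$. Since $F(Y_n)$ is nonincreasing by (14), and $\mathbb E\,\mathrm{MMD}(\widehat{\mathbb Q},\mathbb Q)\to0$,
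$$\limsup_N\sup_{n\gamma\ge T}\mathbb E\,\mathrm{MMD}(\widehat{\mathbb P}_n,\mathbb P_{n\gamma})\le C(K)\sqrt{\mathrm{KL}(\mathbb P_T\|\mathbb Q)}.$$
By (7), the right side tends to zero as $T\to\infty$. ∎

**Proof of Corollary 1.** The perturbed inputs are samples from the Gaussian convolutions $\mathbb P_0^\sigma$ and $\mathbb Q^\sigma$. Joint convexity gives $\mathrm{KL}(\mathbb P_0^\sigma\|\mathbb Q^\sigma)\le W_2^2(\mathbb P_0,\mathbb Q)/(2\sigma^2)<\infty$. After rescaling space by $\sigma$ and time by $\sigma^2$, Assumptions 1 and 2 hold. Apply Theorem 2 (ii) and (7), and note that
$$\mathrm{MMD}^2(\mathbb Q^\sigma,\mathbb Q)\le\mathbb E\|k(\sigma\xi,\cdot)-k(0,\cdot)\|^2\le\sigma^2K_1 .\qquad ∎$$

**Proof of Proposition 2.** Choose a compact nowhere dense set $E$ with $\mathbb P_0(E)\ge1-\varepsilon$. Choose a smooth $\Phi$ such that $\Phi'\ge0$ vanishes exactly on $E$ and equals 1 outside a compact set. Then $\Phi$ is a regular homeomorphism of $\mathbb R$.

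The kernel $\exp(-(\Phi(x)-\Phi(x'))^2/2)$ is bounded, as are all its derivatives. Its RKHS consists of the functions $h\circ\Phi$ with $h$ in the Gaussian RKHS, so it is dense in $C_0(\mathbb R)$. All these functions have zero derivative on $E$. A particle that starts in $E$ therefore never moves, and $Y^{(1)}_n=Y^{(1)}_0$ with probability at least $1-\varepsilon$. ∎

## E Proof of Theorem 3

We run the algorithm on a ball of fixed radius and show that the constraint is inactive. Take $\rho_t=\mathbb P_t$, and set
$$A_0=\sup_{t\le T}\big(2\|u_t\|^2+\tfrac12\|w_t\|^2\big),\qquad C_1=2e^{2cT}(A_0+9).$$
These constants do not depend on the radius. Fix $r$ with $r^2>2C_1$. The ball of radius $r$ contains $2u_t$ and $w_t$, so $\mathcal A\le\lambda A_0$, and $M$ is independent of $N$.

By Markov's inequality, $\zeta\le\lambda$ with probability tending to one. Fix such an $X$. For large $N$, we then have $\delta\le(A_0+6)\lambda$.

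Let $\mathcal Y$ be the event $\sup_{\varphi\in\mathcal C}\int(\varphi-u_0)\,d(\widehat{\mathbb P}_0-\mathbb P_0)\le\lambda$. The supremum has mean $O(N^{-1/2})$, and the functions involved are uniformly bounded. By bounded differences, $\Pr(\mathcal Y^c)\le1/N$ for large $N$. On $\mathcal Y$, (20) gives $F(Y_0)-\int u_0\,d\widehat{\mathbb P}_0\le2\lambda$.

Let $E\subset\mathcal Y$ be any event determined by $Y_0$ with $\Pr(E)\ge e^{-N\lambda}$. Take $f_0$ to be the law of $Y_0$ given $E$. Then $H_0\le\lambda$ and $G_0\le3\lambda$, so Theorem 1 gives
$$H_n+\mathbb E[S(Y_n)\mid E]\le C_1\lambda\qquad(n\gamma\le T).\tag{22}$$
Taking $\varphi=(1-s)h$ in (10) and letting $s\to0$ shows that $S\ge\frac\lambda2\|h\|^2$. The dynamics are deterministic, so $E_n=\mathcal Y\cap\{\|h^{Y_n}\|=r\}$ is determined by $Y_0$. On $E_n$ we have $S(Y_n)>C_1\lambda$. Thus (22) forces $\Pr(E_n)<e^{-N\lambda}$.

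An interior maximizer of a concave function is a global maximizer. The constrained and original algorithms therefore agree up to time $T$, outside an event of probability at most $1/N+(T/\gamma+1)e^{-N\lambda}$. Apply (22) with the permutation-invariant event $E=\mathcal Y$. Pinsker's inequality then gives $\mathrm{TV}(p_n,\mathbb P_{n\gamma})\le\sqrt{C_1\lambda/2}+O(1/N)$.

Finally, suppose $u_0\in C_c^\infty$. For $t\le T$, the function $e^{u_t}-1=\mathbb E(e^{u_0}-1)(Z_t^x)$ and each of its derivatives are bounded by $C\Pr(Z_t^x\in\operatorname{supp}u_0)$. By (5), this has Gaussian decay in $x$. Also $e^{u_t}\ge\inf e^{u_0}>0$. So $u_t$ and $w_t$ are bounded in the Schwartz class, and hence in every Matérn RKHS. ∎

## F Proof of Theorem 4

Constants depend only on the quantities named in the theorem, and $N$ is large in terms of them. Take $\rho_t=\mathbb P_t$, so that $u_0=-W$.

The diffusion splits into an $m$-dimensional diffusion and an independent stationary Ornstein-Uhlenbeck process. Hence $u_t$ and $w_t$ are functions of $z=\Pi x$, given by the $m$-dimensional problem. By Lemma 1 in dimension $m$, $\rho_t\le e^{C(1+|z|)}\mathcal N$, and (3) holds with $U\le C$. Proposition 1 applies with $M=CN^{\eta/4}$, and $C\gamma\le\lambda/M$.

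**Approximation.** Apply Lemma 2 in dimension $m$ to $\psi\in\{2u_t,w_t\}$, with $a=(\log N)^{2/3}$ and $\varrho=\Omega/2$. Taking $j$ large gives
$$\|\alpha\|_1\le\Omega,\qquad|\tilde\psi|\le Ca\le\log\Omega,\qquad|\psi-\tilde\psi|\le C(1+|z|)1_{|z|>a}+1/N .$$
We build a probability measure $\mu$ in three steps. First, push $|\alpha(\omega)|\,d\omega/\Omega$ forward by $\omega\mapsto(\Pi^\top\omega,\arg\alpha(\omega))$. Second, convolve with the uniform law of $(\omega',\beta')$ on $\{|\omega'|\le1/N,\ |\beta'|\le1/N\}$. Third, add the multiple of $\mu_0$ that makes the total mass one.

Since $h_{\mu_0}=0$ and the law of $(\omega',\beta')$ is symmetric,
$$h_\mu(x)=\tilde\psi(\Pi x)\,\mathbb E\cos(\omega'\cdot x+\beta').$$
The density of $\mu$ with respect to $\mu_0$ is at most $\pi N(\Omega N)^d$. Thus $h_\mu\in\mathcal C$ and $R(h_\mu)\le Cd\log N$.

The error $\epsilon=|\psi-h_\mu|$ satisfies both $\epsilon\le C(a+|z|)$ and
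$$\epsilon\le C(1+|z|)1_{|z|>a}+\frac1N+\frac{Ca(1+|x|^2)}{N^2}.$$
Using $2(\cosh\epsilon-1)\le\epsilon e^{\epsilon}$ and $d\le N$,
$$2\int(\cosh\epsilon-1)\,d\rho_t\le Ce^{Ca}\Big(e^{-a^2/4}+\frac1N+\frac d{N^2}\Big)\le\frac1{\sqrt N}.$$
Hence $\mathcal A\le C\log N\sqrt{d/N}$, for every $T$.

**Conclusion.** The choices of $\lambda$ and $\gamma$ give
$$\lambda\kappa'=\frac1{\lambda N}=\frac{\gamma d}{\lambda^2}=\sqrt{\frac dN}.$$
Therefore $\mathbb E(G_0+\delta)\le CN^\eta\sqrt{d/N}$. Theorem 1, with $T=n\gamma$ and $c=7B^2+2$, proves the first claim.

We have $\mathrm{KL}(\mathcal N\|\mathbb Q)\le C$, so (7) and Pinsker's inequality give
$$\mathbb E\,\mathrm{TV}(p_n,\mathbb Q)\le Ce^{Cn\gamma}\Big(\frac d{N^{1-2\eta}}\Big)^{1/4}+Ce^{-n\gamma/C}.$$
Taking $n\gamma$ to be a large multiple of $\log(1/\varepsilon)$ makes the second term at most $\varepsilon/2$. Taking $C'$ large then does the same for the first. ∎

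## G Auxiliary Lemmas

**Lemma 1 (Regularity of the KL flow).** *Let $u_0$ be regular, with $\int e^{u_0}d\mathbb Q=1$. Then $|u_t(x)|\le C(1+|x|)$ and $|D^ju_t|\le C_j$ for all $j\ge1$, uniformly in $t\ge0$. The constants depend only on the dimension and on the bounds on the derivatives of $u_0$ and $W$. Consequently, $\rho_t\le e^{C(1+|x|)}\mathcal N$, (3) holds, and $|D^jw_t|\le C_j(1+|x|)$ for all $j\ge0$.*

*Proof.* The noise is additive, so the derivatives of $x\mapsto Z_t^x$ are bounded deterministically on bounded time intervals. Since $|D^je^{u_0}|\le C_je^{u_0}$, differentiating $e^{u_t}=\mathbb Ee^{u_0(Z^x_t)}$ gives $|D^je^{u_t}|\le C_{j,T}\,e^{u_t}$. This bounds $D^ju_t$ for $t\le T$.

For a Lipschitz bound uniform in time, we follow [27]. Given a bounded adapted control $v$ and a Brownian motion $\mathsf B$, let
$$dZ=(b(Z)-Z+2v)\,ds+\sqrt2\,d\mathsf B,\qquad Z_0=x.$$
By Itô's formula and (6), $u_t(x)\ge\mathbb E[u_0(Z_t)-\int_0^t|v_s|^2ds]$, with equality for $v_s=\nabla u_{t-s}(Z_s)$.

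Use this optimal control process also for a path $Z'$ started at $x'$. Couple the two noises by reflection until the paths meet, and synchronously afterwards. Then $u_t(x)-u_t(x')\le\mathrm{Lip}(u_0)\,\mathbb Er_t$, where $r=|Z-Z'|$. Until the meeting time, $r$ has drift at most $2B-r$ and quadratic variation $8\,ds$.

Let $\phi(0)=0$ and $\phi'(r)=\exp(-B\min(r,2B)/2)$. Then $4\phi''+(2B-r)\phi'\le0$ and $e^{-B^2}r\le\phi(r)\le r$. Hence $\mathbb Er_t\le e^{B^2}|x-x'|$, and $\mathrm{Lip}(u_t)\le e^{B^2}\mathrm{Lip}(u_0)$. The normalization $\int e^{u_t}d\mathbb Q=1$ now bounds $|u_t(0)|$.

For $t\ge1$, apply (8) to $\varphi=e^{u_{t-1}}$. By (5) and the Lipschitz bound, both $(\mathbb E\varphi(Z_1^x)^2)^{1/2}$ and $\mathbb E\varphi(Z_1^x)=e^{u_t(x)}$ are within constant factors of $\varphi(x/e)$. Thus $|D^je^{u_t}|\le C_je^{u_t}$ uniformly in $t$, which bounds $D^ju_t$. The remaining claims follow from (6) and from $\partial_t^2u=L\partial_tu+2\nabla u\cdot\nabla\partial_tu$. ∎

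**Lemma 2 (Band-limited approximation).** *Let $\psi$ be smooth on $\mathbb R^m$ with $|D^j\psi|\le C_j(1+|z|)$ for all $j\ge0$. Let $\vartheta$ be a fixed smooth cutoff with values in $[0,1]$, equal to 1 for $|z|\le1$ and to 0 for $|z|\ge2$. For $a,\varrho\ge1$, there is a real function $\tilde\psi(z)=\int_{|\omega|\le\varrho}e^{i\omega\cdot z}\alpha(\omega)d\omega$ such that, for every $j$,*
$$\|\alpha\|_1+\|\alpha\|_\infty\le Ca^{m+1},\qquad|\tilde\psi(z)-\vartheta(z/a)\psi(z)|\le C_j'\,a^{m+1}\varrho^{-j}.$$

*Proof.* Each derivative of $\vartheta(\cdot/a)\psi$ has $L^1$ norm $O(a^{m+1})$. Its Fourier transform is therefore $O(a^{m+1}(1+|\omega|)^{-j})$ for every $j$. Restrict the inversion formula to $|\omega|\le\varrho$. ∎

**Lemma 3 (Offset bound for dependent particles).** *Let $\mathcal F$ be a uniformly bounded class of continuous functions, let $\rho$ be a probability measure, and put*
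$$\Xi(y)=\sup_{q\in\mathcal F}\Big\{\int q\,d(P_y-\rho)-\frac12\int q^2d(P_y+\rho)\Big\}.$$
*For every law $f$ on $\mathbb R^{Nd}$,*
$$\mathbb E_f\Xi\le\frac\pi N\Big(\mathrm{KL}(f\|\rho^{\otimes N})+\log\int e^{\Gamma_y(\mathcal F)}\,d\rho^{\otimes N}(y)\Big).$$

*Proof.* Let $y,y'\sim\rho^{\otimes N}$ be independent, and let $\sigma_i$ be independent random signs. Write $q_i=q(y^{(i)})$ and $q_i'=q(y'^{(i)})$. Jensen's inequality, the symmetry between $y^{(i)}$ and $y'^{(i)}$, and the Cauchy-Schwarz inequality give
$$
\begin{aligned}
\mathbb Ee^{N\Xi/\pi}&\le\mathbb E\exp\Big(\frac1\pi\sup_q\sum_i\Big[\sigma_i(q_i-q_i')-\frac{q_i^2+q_i'^2}2\Big]\Big)\\
&\le\mathbb E\exp\Big(\frac2\pi\sup_q\sum_i\Big[\sigma_iq_i-\frac{q_i^2}2\Big]\Big).
\end{aligned}
$$
Realize $\sigma_i$ as the sign of a standard normal $\xi_i$, so that $\sigma_i=\sqrt{\pi/2}\;\mathbb E[\xi_i\mid\sigma]$. By Jensen's inequality again, the last expression is at most
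$$\mathbb E\exp\sup_q\big(v\cdot\xi-|v|^2/2\big),\qquad v_i=\sqrt{2/\pi}\,q_i .$$
Vitale's inequality, applied conditionally on $y$, bounds this by $\mathbb Ee^{\Gamma_y(\mathcal F)}$. The variational formula for the KL divergence concludes the proof. ∎
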